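\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}
\def\cD{\mathscr{D}}
\def\conv{{\rm conv}}
\def\diag{{\rm diag}}
\def\op{{\rm op}}
\def\Pn{\Phi_{\rm NMF}}
\def\Pa{\Phi_{\rm arch}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Phase Transition for the Uniqueness of\\ Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

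\begin{abstract}
A non-negative matrix factorization (NMF) can be unique only if its factors contain zeros. We determine how many zeros are needed when both factors are random and the rank $r$ is large, but small compared with the dimensions of the data. Suppose that each archetype is absent from about $ar$ data points and vanishes at about $br$ coordinates. Under mild conditions on the non-zero entries, we prove that the factorization is unique with high probability above an explicit curve in the $(a,b)$ plane, and is not even locally unique below it. The curve depends on the laws of the entries through a single number. When the two factors have the same statistics, the transition occurs at $r$ zeros per archetype in each factor, where neither factor is sufficiently scattered.

We also find the exact recovery threshold of the archetypal estimator of Javadi and Montanari \cite{JM} with non-negative archetypes. Their penalty replaces one branch of the curve by the line $a+b=2$, and above the resulting boundary their uniqueness condition holds. If the entries are skewed and the dimension is at least a fixed power of $r$, the estimator can be computed in polynomial time throughout this region.
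\end{abstract}

\section{Introduction}

Suppose that each of $n$ data points in $\R^d$ is a mixture of $r$ non-negative `archetypes', so that the data matrix factorizes as
\begin{align}
X=W_0H_0,\qquad W_0\in\R_{\ge0}^{n\times r},\quad H_0\in\R_{\ge 0}^{r\times d},\quad W_0\one=\one. \label{eq:NMF}
\end{align}
The rows of $H_0$ may be spectra of pure substances, topics, or parts of images \cite{LS}. Such an interpretation is justified only if the data determine them. When $X$ has rank $r$, every factorization of inner dimension $r$ has the form $(W_0A,A^{-1}H_0)$. We call (\ref{eq:NMF}) \emph{unique} if these two factors are non-negative only when $A$ is a permutation times a diagonal matrix, and \emph{locally unique} if this holds for $A$ near the identity. Positive entries put no constraint on $A$ near the identity, so uniqueness has to come from zeros.

How many zeros does it take? Donoho and Stodden \cite{DS} gave a sufficient condition based on separability, which asks for a pure data point for every archetype. It was relaxed by Laurberg et al.\ \cite{Lau} and by Huang, Sidiropoulos and Swami \cite{HSS}, who proved uniqueness when both factors are `sufficiently scattered'. This criterion examines each factor separately. Krone and Kubjas \cite{KK} treated the two factors jointly, using rigidity theory. They characterized the first-order version of local uniqueness and showed that it requires at least $r^2-r+1$ zeros in total. These results do not say where the boundary lies for a typical matrix.

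Javadi and Montanari \cite{JM}, building on Cutler and Breiman \cite{CB}, proposed to resolve the ambiguity by selecting the archetypes closest to the convex hull of the data. They proved a robustness guarantee under a condition called $\alpha$-uniqueness, which they verified for separable data and, numerically, for a family of planar examples. They expected it to hold widely, and asked for natural conditions under which their approach runs in polynomial time.

We study these questions for factors with independent entries, and obtain the following results.

\vspace{0.1cm}
\noindent{\bf A threshold for uniqueness.} We compute the curve that separates unique from non-unique factorizations. Along it, zeros of one factor compensate for zeros missing from the other, at a non-linear rate. Uniqueness can hold when neither factor is sufficiently scattered, and when each archetype has only $\eps r$ zeros.

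\vspace{0.1cm}
\noindent{\bf A threshold for archetypal reconstruction.} We compute the corresponding curve for the estimator of \cite{JM}. This identifies exactly the region in which NMF is ambiguous and the archetypal penalty nevertheless selects the truth. Above the curve we establish $\alpha$-uniqueness, for data that are far from separable.

\vspace{0.1cm}
\noindent{\bf Algorithms.} For skewed entries and $d\ge r^{C}$, a moment-based initialization followed by a sequence of convex programs finds the global minimizer everywhere above the second curve.

\section{A random model for the factors}

\begin{assumption}[Random factors]\label{ass:model}
Fix $a,b>0$ and two laws $\nu,\nu'$ on $(0,\infty)$, each with mean one and a finite exponential moment, with variances $\sigma^2,\sigma'^2>0$. Let $r\to\infty$, with $r\log^5r\le n,d\le r^{O(1)}$. The entries of $W\in\R^{n\times r}$ and $H_0\in\R^{r\times d}$ are independent. An entry of $W$ is zero with probability $ar/n$, and otherwise has law $\nu$. An entry of $H_0$ is zero with probability $br/d$, and otherwise has law $\nu'$. We set $W_0=\diag(W\one)^{-1}W$ and $X=W_0H_0$.
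\end{assumption}

Thus each archetype is absent from about $ar$ data points and has about $br$ zero coordinates. Neither the unit means nor the normalization of the rows of $W$ affects uniqueness. We write `with high probability' (w.h.p.) for probability tending to one. To exclude factorizations far from the true one we need a second condition.

\begin{assumption}[Spread]\label{ass:spread}
The closed support of each of $\nu,\nu'$ contains $0$ and a number larger than $2$.
\end{assumption}

\begin{example}
Exponential, Gamma and half-normal laws satisfy both assumptions. If $\nu$ is a Gamma law, each row of $W_0$ is a Dirichlet vector on a random face of the simplex, as in the experiments of \cite{JM}.
\end{example}

Let $\conv(M)$ be the convex hull of the rows of $M$, and let $\cD(H;X)$ be the sum of the squared Euclidean distances from the rows of $H$ to $\conv(X)$. For noiseless data and non-negative archetypes, the estimator of \cite{JM} solves
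\begin{align}
\mbox{minimize}\quad \cD(H;X)\qquad\mbox{subject to}\quad \conv(X)\subseteq\conv(H),\quad H\in\R_{\ge0}^{r\times d}.\label{eq:arch}
\end{align}
The factorization is \emph{$\alpha$-unique} if every feasible $H$ satisfies
\begin{align}
\cD(H;X)^{1/2}\ge \cD(H_0;X)^{1/2}+\alpha\big\{\cD(H;H_0)^{1/2}+\cD(H_0;H)^{1/2}\big\}.\label{eq:alpha}
\end{align}

\section{Uniqueness}

Let $g$ be a standard normal variable, and define
\begin{align}
\psi(t)=\E\,(g-t)_+^2,\qquad \Phi(s)=a\,\psi\Big(\frac{s}{\sigma}\Big)+b\,\psi\Big(-\frac{s}{\sigma'}\Big).
\end{align}
The function $\Phi$ is strictly convex. Its minimizer $s_*$ has the sign of $a/\sigma-b/\sigma'$. We set
\begin{align}
\Pn=\min_{s\in\R}\Phi(s),\qquad
\Pa=\min_{s\le0}\Phi(s)=\begin{cases}(a+b)/2&\mbox{if } a/\sigma\ge b/\sigma',\\ \Pn&\mbox{otherwise.}\end{cases}
\end{align}
Both depend on $\nu,\nu'$ only through the ratio $\sigma/\sigma'$.

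\begin{theorem}\label{thm:NMF}
Let Assumption \ref{ass:model} hold.
\begin{enumerate}
\item[(a)] If $\Pn>1$, then w.h.p.\ the factorization $X=W_0H_0$ is locally unique. If Assumption \ref{ass:spread} also holds, then w.h.p.\ it is unique.
\item[(b)] If $\Pn<1$, then w.h.p.\ $X$ has factorizations with strictly positive factors arbitrarily close to $(W_0,H_0)$. In particular, local uniqueness fails.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:arch}
Let Assumptions \ref{ass:model} and \ref{ass:spread} hold.
\begin{enumerate}
\item[(a)] If $\Pa>1$, then w.h.p.\ $H_0$ is the only minimizer of (\ref{eq:arch}), up to the order of its rows. Further, for each $\gamma>0$ there is $c>0$ such that, for all large $r$, the factorization is $(c/\sqrt r)$-unique with probability at least $1-\gamma$.
\item[(b)] If $\Pa<1$, then w.h.p.\ $H_0$ is not a local minimizer of (\ref{eq:arch}).
\end{enumerate}
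\end{theorem}

The proofs are in Appendices \ref{app:NMF} and \ref{app:arch}. The formula has the following informal explanation. Write $A=I+\eps E$. To first order, each zero of $W$ constrains a column of $E$, and each zero of $H_0$ constrains a row. Suppose that $E$ is a constant $s/r$ plus a fluctuating part with rows and columns of unit norm. Since the factors have positive means, the constant loosens the column constraints by $s/\sigma$ standard deviations and tightens the row constraints by $s/\sigma'$. By Gardner's formula \cite{Gar}, a random inequality with slack $t$ uses up $\psi(t)$ degrees of freedom. Hence $\Phi(s)$ is the fraction of the $r^2$ degrees of freedom that is used up. The archetypal penalty decreases only in directions with $s<0$.

\begin{remark}
Take $\sigma=\sigma'$. If $a=b$, then $\Phi(s)=a(1+s^2/\sigma^2)$, and the transition is at $a=1$. For unbalanced factors the two thresholds separate quickly. The critical values of $a$ are as follows.
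\begin{center}
\begin{tabular}{lccc}
\hline
 & $b=1$ & $b=0.5$ & $b=0.1$\\
\hline
Uniqueness of NMF & $1$ & $\approx2.35$ & $\approx 2.8\cdot10^2$\\
Archetypal reconstruction & $1$ & $1.5$ & $1.9$\\
\hline
\end{tabular}
\end{center}
\end{remark}

\begin{remark}\label{rem:SSC}
The sufficiently scattered condition requires $\<\one,x\>\ge\|x\|_2$ whenever $Wx\ge0$. It fails w.h.p.\ if $a<2$. Indeed, apply Proposition \ref{prop:flex} below with an auxiliary second factor such that $a+b<2$, and with a small $s<0$. Some column $E_j$ then has negative sum, and $x=e_j+\eps E_j$ violates the condition. So for $\sigma=\sigma'$ and $1<a=b<2$, the factorization is unique although neither factor is sufficiently scattered.
\end{remark}

\section{Algorithms}

Problem (\ref{eq:arch}) is not convex. We solve it in two stages.

\subsection{Initialization}

The columns of $X$ are independent samples from a linear mixture of independent sources. Center and whiten them, obtaining $d$ vectors in $\R^r$, and apply the robust tensor power method of \cite{AGHKT} to their empirical third moment. Each of the $r$ resulting directions corresponds, through the whitening map, to a linear combination of the rows of $X$. Rescale its coefficients to sum to one. These $r$ combinations are the rows of $H^{(0)}$.

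\subsection{Sequential convex programming}

For $k\ge0$, let $\eps_k=2^{-k}r^{-3}$ and $W^{(k)}=X(H^{(k)})^{\dagger}$. Set $H^{(k+1)}=(I+\Delta)H^{(k)}$, where $\Delta\in\R^{r\times r}$ solves the convex program
\begin{align}
\begin{split}
\mbox{minimize}\quad&\cD\big((I+\Delta)H^{(k)};X\big),\\
\mbox{subject to}\quad&\Delta\one=0,\quad\|\Delta\|_F\le2\eps_k,\quad (I+\Delta)H^{(k)}\ge0,\quad W^{(k)}(I-\Delta)\ge-10\eps_k^2.
\end{split}\label{eq:SCP}
\end{align}

\begin{theorem}\label{thm:algo}
There is an absolute constant $C_*$ with the following property. Let Assumption \ref{ass:model} hold with $\Pa>1$ and $d\ge r^{C_*}$, and suppose that $\nu'$ has non-zero third central moment. Then w.h.p., after a permutation of the rows, $\|H^{(k)}-H_0\|_F\le2^{-k}\|H_0\|_{F}$ for all $k$. Accuracy $\eps$ is reached in ${\rm poly}(n,d,\log(1/\eps))$ arithmetic operations.
\end{theorem}

The proof is in Appendix \ref{app:algo}. Under Assumption \ref{ass:spread}, the limit is the global minimizer of (\ref{eq:arch}), by Theorem \ref{thm:arch}. Since $\Pa\ge\Pn$, the algorithm also covers the whole region of Theorem \ref{thm:NMF}(a).

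\section{Discussion}

The closest earlier work is that of Krone and Kubjas \cite{KK}. The linearized problem that we analyze is their infinitesimal rigidity, and they also observed that strictly positive rows can turn local into global uniqueness. In our notation their necessary count of zeros reads $a+b\ge1$, while the sufficient condition of \cite{HSS} cannot hold unless $\min(a,b)\ge2$, by Remark \ref{rem:SSC}. Theorem \ref{thm:NMF} locates the boundary between these two. The guarantees for volume minimization in \cite{FHS,BGS} need one sufficiently scattered factor and make no use of the zeros of the other. Gillis and Luce \cite{GL} observed a transition for that one-factor condition numerically. To our knowledge, the two curves found here are new.

Sharp thresholds for random linear inequalities go back to Cover \cite{Cov} and Gardner \cite{Gar}, and are well understood for cones in uniformly random position \cite{ALMT}. Here there are $r^2$ unknowns, each inequality involves only one row or column, and different inequalities share the same random vector. Our proof uses several known ideas. Gordon's inequality \cite{Gor} is applied in the two-sided form of \cite{Sto,TOH}; a version for several independent blocks appears in \cite{Akh}. The replacement argument follows universality proofs such as \cite{OT,MS}. The correction scheme in Appendix \ref{app:flex} is related to the truncation algorithm of \cite{LV}. The global step is a quantitative form of the dual cone argument of \cite{HSS}, and (\ref{eq:SCP}) is a Gauss--Newton method at a sharp minimum \cite{BF}.

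Our theorems concern exact uniqueness. Under Assumption \ref{ass:spread}, the ambiguity below the curve is small: the argument of Appendix \ref{app:global} shows that all but $o(r)$ components of any factorization are asymptotically close to true ones. We leave three problems open. $(1)$ We do not treat $n,d$ proportional to $r$, where the overlaps between the sets of zeros are no longer negligible. $(2)$ The uniform law on $[0,2]$ just fails Assumption \ref{ass:spread}, and for it we obtain only the threshold for local uniqueness. $(3)$ We do not know how small $d$ can be in Theorem \ref{thm:algo}.

\begin{thebibliography}{99}\small
\bibitem{Akh} D.~Akhtiamov, D.~Bosch, R.~Ghane, K.~N.~Varma and B.~Hassibi, \emph{A novel Gaussian min-max theorem and its applications}, arXiv:2402.07356.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014).
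\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade and M.~Telgarsky, \emph{Tensor decompositions for learning latent variable models}, J. Mach. Learn. Res. 15 (2014).
\bibitem{BGS} G.~Barbarino, N.~Gillis and S.~Saha, \emph{Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition}, arXiv:2511.04291.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{BF} J.~Burke and M.~Ferris, \emph{A Gauss--Newton method for convex composite optimization}, Math. Program. 71 (1995).
\bibitem{Cov} T.~Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput. 14 (1965).
\bibitem{CB} A.~Cutler and L.~Breiman, \emph{Archetypal analysis}, Technometrics 36 (1994).
\bibitem{DS} D.~Donoho and V.~Stodden, \emph{When does non-negative matrix factorization give a correct decomposition into parts?}, NIPS, 2003.
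\bibitem{FHS} X.~Fu, K.~Huang and N.~Sidiropoulos, \emph{On identifiability of nonnegative matrix factorization}, IEEE Signal Process. Lett. 25 (2018).
\bibitem{Gar} E.~Gardner, \emph{The space of interactions in neural network models}, J. Phys. A 21 (1988).
\bibitem{GL} N.~Gillis and R.~Luce, \emph{Checking the sufficiently scattered condition using a global non-convex optimization software}, arXiv:2402.06019.
\bibitem{Gor} Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. 50 (1985).
\bibitem{HSS} K.~Huang, N.~Sidiropoulos and A.~Swami, \emph{Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition}, IEEE Trans. Signal Process. 62 (2014).
\bibitem{JM} H.~Javadi and A.~Montanari, \emph{Non-negative matrix factorization via archetypal analysis}, arXiv:1705.02994.
\bibitem{KK} R.~Krone and K.~Kubjas, \emph{Uniqueness of nonnegative matrix factorizations by rigidity theory}, SIAM J. Matrix Anal. Appl. 42 (2021).
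\bibitem{Lat} R.~Lata{\l}a, \emph{Some estimates of norms of random matrices}, Proc. Amer. Math. Soc. 133 (2005).
\bibitem{Lau} H.~Laurberg, M.~Christensen, M.~Plumbley, L.~Hansen and S.~Jensen, \emph{Theorems on positive data: on the uniqueness of NMF}, Comput. Intell. Neurosci. (2008).
\bibitem{LS} D.~Lee and H.~S.~Seung, \emph{Learning the parts of objects by non-negative matrix factorization}, Nature 401 (1999).
\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, \emph{Uncertainty principles and vector quantization}, IEEE Trans. Inform. Theory 56 (2010).
\bibitem{MS} A.~Montanari and B.~Saeed, \emph{Universality of empirical risk minimization}, COLT, 2022.
\bibitem{OT} S.~Oymak and J.~Tropp, \emph{Universality laws for randomized dimension reduction, with applications}, Inf. Inference 7 (2018).
\bibitem{Sto} M.~Stojnic, \emph{Another look at the Gardner problem}, arXiv:1306.3979.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, COLT, 2015.
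\bibitem{V11} R.~Vershynin, \emph{Spectral norm of products of random and deterministic matrices}, Probab. Theory Related Fields 150 (2011).
\bibitem{V12} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:NMF}}\label{app:NMF}

\subsection{Notations and definitions}

We put $V=H_0^\sT$, so that $W$ and $V$ play symmetric roles. Each statement about $W$ has a counterpart for $V$, whose objects carry a prime. The rows of $W,V$ are $w_i,v_i$, and $M_j$ is the $j$-th column of a matrix $M$. We write $\|x\|$ for the Euclidean norm, $z_\pm=\max(\pm z,0)$, and $\tn{x}=\|x\|+|\<\one,x\>|$. Constants $c,C,L>0$ do not depend on $r$ and may change between lines.

Let $p=ar/n$ and $\hat W=W-\E W$. We represent
\[
W_{ij}=(1-\xi_{ij})(1+\sigma Y_{ij}),\qquad \cN_j=\{i:\xi_{ij}=1\},
\]
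where the $\xi_{ij}$ are Bernoulli$(p)$, the $1+\sigma Y_{ij}$ have law $\nu$, and all are independent. The rows of $Y$ are $y_i$.

A matrix $E\in\R^{r\times r}$ is \emph{admissible for $W$} if it has zero diagonal and $\<w_i,E_j\>\ge0$ for all $j$ and all $i\in\cN_j$. A pair $(E,F)$ is \emph{admissible} if $E$ is admissible for $W$ and $F$ for $V$. We then write
\[
s_j=\<\one,E_j\>,\qquad s'_j=\<\one,F_j\>,\qquad T=\sum_j\big(\tn{E_j}+\tn{F_j}\big).
\]

Let $\|M\|_\#^*$ be the larger of $\|M\|_\op$ and $r^{1/4}$ times the largest $\ell_4$ norm of a row or column of $M$. Let $\|\cdot\|_\#$ be the dual norm on $\R^{r\times r}$. It is invariant under transposition, and does not increase when rows or columns are set to zero. By H\"older's inequality,
\begin{align}
\|xy^\sT\|_\#&\le\min\big(\|x\|\|y\|,\;r^{-1/4}\|x\|_1\|y\|_1\big),\label{eq:rankone}\\
\|E\|_\#&\le\eta^{1/4}\sum_j\|E_j\|\quad\mbox{if each column of $E$ has at most $\eta r$ non-zero entries.}\label{eq:sparse}
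\end{align}

We use textbook probability inequalities \cite{BLM} and the following four results.

\smallskip\noindent
(G) \cite{Gor,TOH}. Let $\Theta$ and $\Lambda\subset\R^N$ be compact, and let $x:\Theta\to\R^r$ and $\Psi:\Theta\times\Lambda\to\R$ be continuous. Let $G\in\R^{N\times r}$, $g\in\R^N$, $h\in\R^r$ have independent standard normal entries, and put
\[
P=\E\min_\Theta\max_{\lambda\in\Lambda}\{\<\lambda,Gx\>+\Psi\},\qquad Q=\E\min_\Theta\max_{\lambda\in\Lambda}\{\|x\|\<g,\lambda\>+\|\lambda\|\<h,x\>+\Psi\}.
\]
Then $P\ge Q-\max\|x\|\max\|\lambda\|$. If the sets are convex, $x$ is linear and $\Psi$ is convex--concave, then also $P\le Q+\max\|x\|\max\|\lambda\|$. (The second bound follows from the first by the minimax theorem.)

\smallskip\noindent
(L) \cite{Lat}. If $M$ has independent centered entries, then
$\E\|M\|_\op\le C\big[\max_i(\sum_j\E M_{ij}^2)^{1/2}+\max_j(\sum_i\E M_{ij}^2)^{1/2}+(\sum_{ij}\E M_{ij}^4)^{1/4}\big]$.

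\smallskip\noindent
(V) \cite{V11}. If $Y\in\R^{n\times r}$ has independent centered entries with bounded fifth moments, and $U\in\R^{n\times r}$ is fixed, then $\E\|U^\sT Y\|_\op\le C\sqrt r\,\|U\|_\op$.

\smallskip\noindent
(T) Talagrand's inequality \cite{BLM}. A convex $1$-Lipschitz function of independent variables bounded by $B$ exceeds its median by $t$ with probability at most $4e^{-ct^2/B^2}$.

\subsection{Statement of the two main propositions}

The first proposition controls pairs for which $F$ is only close to $-E^\sT$. This is what allows us to pass from the linearized problem to the true one.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $s\in\{0,s_*\}$ satisfy $\Phi(s)>1$. Put $\theta=1$ if $s=s_*$, and $\theta=b\sigma/(a\sigma')$ if $s=0$. For each $\gamma>0$ there are $c,L>0$ such that, for all large $r$, with probability at least $1-\gamma$, every admissible pair satisfies
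\begin{align}
\sum_j(s_j+\theta s_j')\ge cT-L\|E+F^\sT\|_\#.\label{eq:rigid}
\end{align}
\end{proposition}

\begin{proposition}[Flexibility]\label{prop:flex}
Let $\Phi(s)<1$ and $\delta>0$. W.h.p.\ there is an admissible pair $(E,-E^\sT)$ for which all the admissibility inequalities are strict, $T\le Cr$, and $\<\one,E\one\>\le(s+\delta)r$.
\end{proposition}

\subsection{Lemmas}

\begin{lemma}\label{lem:typical}
The following hold w.h.p.
\begin{enumerate}
\item[(i)] Uniformly in $i,j$, we have $|\cN_j|=(a+o(1))r$, $\<w_i,\one\>=(1+o(1))r$ and $\|w_i\|\le C\sqrt r$. Each $w_i$ has at most $Cr/\log^5r$ zeros.
\item[(ii)] $\|\hat W^\sT\hat W/n-\sigma^2I\|_\op=o(1)$, and $W$ has rank $r$.
\item[(iii)] Uniformly over $j$ and over $x$ with $x_j=0$,
\[
\sum_{i\in\cN_j}\<y_i,x\>^2\le Cr\|x\|^2,\qquad\sum_{i\in\cN_j}\big(\<w_i,x\>-\sigma\<y_i,x\>-\<\one,x\>\big)^2\le o(r)\tn{x}^2.
\]
\item[(iv)] For $M\in\{Y,\hat W\}$, all unit vectors $x$ and all $K\ge1$,
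\[
\frac1n\sum_{i\le n}\big(|(Mx)_i|-K\big)_+^2\le C\big(K^{-2}+\log^{-3}r\big).
\]
\item[(v)] For each fixed $k$, the empirical law of the rows of $Y$, or of $W$, is within $o(1)$ of the law of a row, uniformly over intersections of $k$ half-spaces.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the Chernoff and Rosenthal inequalities and a union bound. For (ii), the covariance estimate \cite[Theorem 5.48]{V12} gives an error of order $(\E\max_i\|\hat w_i\|^2\log r/n)^{1/2}=o(1)$. The average row of $\hat W$ has norm $o(1)$, so the empirical covariance of the rows of $W$ is non-singular. Part (v) is the Vapnik--Chervonenkis inequality, since these classes have dimension $O(r)=o(n)$.

For (iii) and (iv) we apply (T) after conditioning the entries to be at most $C\log r$ in modulus. This event has probability at least $1-r^{-3}$ and preserves independence.

Put $\Delta_{ik}=\xi_{ik}(1+\sigma Y_{ik})-p$. These variables are centered, with second and fourth moments $O(p)$, and
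\begin{align}
\<w_i,x\>=(1-p)\<\one,x\>+\sigma\<y_i,x\>-(\Delta x)_i.\label{eq:split}
\end{align}
Given $\cN_j$, consider the submatrices of $Y$ and $\Delta$ with rows in $\cN_j$ and columns other than $j$. By (L), their expected norms are $O(\sqrt r)$ and $O(p^{1/4}\sqrt r)$. By (T) and a union bound, the upward deviations are $O(\log^2r)$ for all $j$. This gives (iii).

For (iv), let $f_K(x)$ be the distance from $Mx$ to $[-K,K]^n$. For a unit vector $x$ it is convex and $1$-Lipschitz in $M$, and $\E f_K(x)^2\le Cn/K^2$ by the fourth moment. By (T), $f_K(x)\le C(\sqrt n/K+\sqrt r\log r)$ simultaneously for all $x$ in a $1/2$-net of the sphere and all powers of two $K\in[1/2,r]$. The convex hull of the net contains the ball of radius $1/2$. Also $f_K$ is convex in $x$, decreasing in $K$, and $f_{2K}(x)=2f_K(x/2)$. The claim follows since $n\ge r\log^5r$.
\end{proof}

The next lemma is the only place where Assumption \ref{ass:spread} is used. Fix $\mu>1$ such that $1+\mu$ is in the support of $\nu$.

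\begin{lemma}\label{lem:cone}
Let Assumption \ref{ass:spread} hold and fix $\eps>0$. W.h.p., every $x\ne0$ with $Wx\ge0$ has $\<\one,x\>>0$, and $x/\<\one,x\>$ is within Euclidean distance $\eps$ of $\{u:\|u_+\|_1+\mu\|u_-\|_1\le1\}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:typical}(v), all such $x$ satisfy $\P(\<w,x\><0)=o(1)$, where $w$ is an independent copy of a row. It therefore suffices to show that any deterministic sequence of unit vectors $x=x^{(r)}$ with this property has a subsequence satisfying the conclusion.

Order the coordinates by decreasing modulus. Pass to a subsequence along which $x_k\to u_k$ for each $k$, and $\<\one,x\>\to S\in[-\infty,\infty]$. By (\ref{eq:split}), $S\ne-\infty$. If $S=\infty$, then $x/\<\one,x\>\to0$ and we are done. Otherwise (\ref{eq:split}) and Lindeberg's theorem show that $\<w,x\>$ converges in law to
\[
S+\sigma\sum_ku_kY_{1k}+\sigma\sqrt{1-\|u\|^2}\;g,
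\]
with $g$ an independent standard normal. This limit is almost surely non-negative. Hence $\|u\|=1$, and $x\to u$ in $\ell_2$. Taking conditional expectations, $S+\sigma\sum_{k\le m}u_kY_{1k}\ge0$ almost surely for each $m$. The support of $\sigma Y_{1k}$ contains $-1$ and $\mu$, so $S\ge\|u_+\|_1+\mu\|u_-\|_1\ge 1$.
\end{proof}

\begin{lemma}\label{lem:crude}
For each $\gamma>0$ there are $c,L>0$ such that, for all large $r$, with probability at least $1-\gamma$, every $E$ admissible for $W$ satisfies $\sum_js_j\ge c\sum_j\tn{E_j}-L\|E\|_\#$.
\end{lemma}
\begin{proof}
Let $m(x)=\E\<y_1,x\>_+=\E\<y_1,x\>_-$. The fourth moment bound gives $m(x)\ge c\|x\|$. Define
\[
\hat m^\pm(x)=\frac1n\sum_{i\le n}\<y_i,x\>_\pm,\qquad m_j^\pm(x)=\frac1{ar}\sum_{i\le n}\xi_{ij}\<y_i,x\>_\pm .
\]
Symmetrization and contraction give $\E\sup_{\|x\|=1}|\hat m^\pm(x)-m(x)|\le C\sqrt{r/n}$. Next, $\hat m^\pm$ is the mean of $m^\pm_j$ given $Y$. Since columns can be set to zero without increasing $\|E\|_\#$, symmetrization over $\xi$ and contraction give
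\[
\E\sup_{\|E\|_\#\le1}\sum_j\big|(m_j^\pm-\hat m^\pm)(E_j)\big|\le2\,\E\sup_{\|E\|_\#\le1}\Big|\sum_j(m_j^\pm-\hat m^\pm)(E_j)\Big|\le8\,\E\|\Gamma\|_\#^*.
\]
Here $\Gamma=Y^\sT U/(ar)$, and $U_{ij}$ is $\xi_{ij}$ times an independent random sign.

We claim that $\E\|\Gamma\|_\#^*\le C$. By (L), $\E\|U\|_\op\le C\sqrt r$, so (V) gives $\E\|\Gamma\|_\op\le C$. Rosenthal's inequality gives $\E\Gamma_{kj}^8\le Cr^{-4}$. Given $U$, the entries of column $j$ are independent, with fourth moments at most $C|\cN_j|^2r^{-4}$. Bounding a maximum by the largest conditional mean plus the root of the summed conditional variances, we get
\[
\E\max_j\|\Gamma_j\|_4^4\le C/r+(r^2\cdot Cr^{-4})^{1/2}\le C/r.
\]
Given $Y$, the entries of row $k$ are independent, with fourth moments at most $Cr^{-2}n^{-1}\sum_iY_{ik}^4$. The same bound therefore holds for the rows, which proves the claim.

Put $\delta_j=|(m_j^+-m)(E_j)|+|(m_j^--m)(E_j)|$. By Markov's inequality, with the required probability, all $E$ satisfy
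\begin{align}
\sum_j\delta_j\le L\|E\|_\#+o(1)\sum_j\|E_j\|.\label{eq:deltas}
\end{align}
Now let $E$ be admissible and put $u=s_j/\sigma$. By Lemma \ref{lem:typical}(iii), $\sum_{i\in\cN_j}(\<y_i,E_j\>+u)_-\le o(r)\tn{E_j}$. The inequalities $(z+u)_-\ge z_--u_+$ and $(z+u)_-\ge-z-u$ then yield
\[
u_+\ge m(E_j)-\delta_j-o(1)\tn{E_j},\qquad u_-\le\delta_j+o(1)\tn{E_j}.
\]
Since $u=\frac12u_++\frac12|u|-\frac32u_-$, we get $u\ge c\tn{E_j}-2\delta_j$. Sum over $j$ and use (\ref{eq:deltas}).
\end{proof}

In the next three lemmas we condition on a matrix $Y$ satisfying (iv) and (v) of Lemma \ref{lem:typical}, and on the sizes $N=|\cN_j|=(a+o(1))r$. The sets $\cN_j$ are then \emph{independent} uniformly random subsets of $[n]$, although they overlap. This lets us treat them one at a time. All error terms are uniform in $j$ and in the function $\Psi$.

\begin{lemma}\label{lem:replace}
Fix $K$ and a continuous $\ell$ with $0\le\ell(z)\le K(1+z^2)$. Let $\|x^*\|\le K$. Let $\Theta$ be a set of at most $e^{Kr}$ pairs $(x,u)$ with $\|x\|,|u|\le K$ and $\|x\|_\infty\le r^{-1/4}$, where $x$ and $x^*$ have disjoint supports. Then, uniformly in $x^*$, $\Theta$ and $\Psi:\Theta\to\R$,
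\[
\E\min_\Theta\Big\{\Psi+\frac1r\sum_{i\in\cN_j}\ell(\<y_i,x^*+x\>+u)\Big\}
=\E\min_\Theta\Big\{\Psi+\frac1r\sum_{i\le N}\ell(\zeta_i+(Gx)_i+u)\Big\}+o(1).
\]
Here $G$ is a standard Gaussian matrix, and the $\zeta_i$ are independent, with the unconditional law of $\<y_1,x^*\>$.
\end{lemma}
\begin{proof}
Replacing $\min_\Theta\{\cdot\}$ by $-(\beta r)^{-1}\log\sum_\Theta e^{-\beta r\{\cdot\}}$ costs at most $K/\beta$. So it suffices to compare these quantities for each fixed $\beta$. Draw the elements of $\cN_j$ in order, and consider the hybrids in which the first $k$ terms come from drawn rows and the other $N-k$ are Gaussian. For two consecutive hybrids, condition on their $N-1$ common terms. These define a Gibbs measure $\pi$ on $\Theta$. The hybrids differ in conditional expectation by $(\beta r)^{-1}|\E\log U-\E\log U'|$, where
\[
U=\int e^{-\beta\ell(\<y,x^*+x\>+u)}{\rm d}\pi,\qquad U'=\int e^{-\beta\ell(\zeta_k+(Gx)_k+u)}{\rm d}\pi.
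\]
Here $y$ is uniform among the rows not yet drawn. Its law is within $O(r/n)$ of the empirical law in total variation, and has density at most $2$ with respect to it. It remains to show that $\E\log U-\E\log U'=o(1)$ uniformly in $\pi$.

The $m$-th moment of $U$ is an average, over $m$-tuples in $\Theta$, of expectations of bounded continuous functions of $(\<y,x^*+x^{(q)}\>+u^{(q)})_{q\le m}$. By (v), we may replace $y$ by a vector with independent coordinates. Then $\<y,x^*\>$ is independent of $(\<y,x^{(q)}\>)_{q\le m}$, and the latter is asymptotically Gaussian by Lindeberg's theorem. All these laws are tight, so a subsequence argument gives $\E U^m-\E U'^m=o(1)$ uniformly.

By polynomial approximation on $[0,1]$, the same holds for the function $\min(-\log U,Q)$, for each fixed $Q$. By Jensen's inequality, $(-\log U-Q)_+\le\int(\beta\ell-Q)_+{\rm d}\pi$. By (iv), the expectation of this bound vanishes uniformly as $r\to\infty$ and then $Q\to\infty$. For $U'$ the same follows from bounded fourth moments.
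\end{proof}

Let $x^\circ$ be obtained from $x$ by setting to zero the coordinates of modulus larger than $r^{-1/4}$. If $\|x\|\le K$, then $x-x^\circ$ has at most $K^2\sqrt r$ non-zero entries, and $\|x-x^\circ\|_1\le K^2r^{1/4}$. Let $\mathcal G$ be the set of pairs $(x,u)\in(\eps/\sqrt r)\mathbb Z^r\times\eps\mathbb Z$ with $\|x\|,|u|\le K$. It has $e^{O(r)}$ elements. Put $\psi_1(t)=\E(g-t)_+$ and
\[
\psi_0(t)=\E\,g(g-t)_+=\psi(t)+t\psi_1(t)=\P(g>t).
\]
From now on $z$ denotes a ${\sf N}(0,I_r/r)$ vector.

\begin{lemma}\label{lem:lower}
Fix $t\in\R$ and $K,\delta>0$. There is a bounded Lipschitz function $\ell\ge0$, vanishing on $[0,\infty)$, such that for each fixed $\eps>0$ and all $\Psi:\mathcal G\to\R$,
\begin{align*}
&\E\min_{\mathcal G}\Big\{\Psi+\frac1r\sum_{i\in\cN_j}\ell(\<y_i,x\>+u)\Big\}\\
&\qquad\ge\E\min_{\mathcal G}\Big\{\Psi+a\psi_0(t)\|x^\circ\|+\sqrt{a\psi(t)}\,\<z,x\>-a\psi_1(t)u\Big\}-\delta-o(1).
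\end{align*}
\end{lemma}
\begin{proof}
Take $\ell(v)=B\min(v_-,Q)$, with $B,Q$ chosen below. Split $\mathcal G$ into classes according to $x^*=x-x^\circ$. There are $e^{O(\sqrt r\log r)}$ classes. The minimum over one class changes by at most $BQ/r$ when one element of $\cN_j$ is exchanged. By Azuma's inequality, it is sub-Gaussian with variance parameter $O(1/r)$. Hence the left side is at least the smallest expected minimum over a class, minus $o(1)$.

Fix a class and apply Lemma \ref{lem:replace}. Put $v=\zeta+Gx^\circ+u\one$. Since $\ell(v_i)\ge B(v_i)_--Bv_i^2/Q$ and $\E\max_{(x,u)}\|v\|^2\le CK^2r$, at a cost $CBK^2/Q$ we may replace the loss by
\[
\frac Br\sum_i(v_i)_-=\max_{\lambda\in[0,B]^N}-\frac1r\<\lambda,v\>.
\]
By (G), at a further cost $o(1)$, we may replace this by the maximum over $\lambda$ of
\[
\frac1r\Big\{\|x^\circ\|\<g,\lambda\>+\sqrt r\,\|\lambda\|\<z,x^\circ\>-\<\lambda,\zeta\>-u\<\lambda,\one\>\Big\}.
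\]
Take $\lambda_i=\min((g_i-t)_+,B)$. The $\zeta_i$ are centered and independent of $g$. Hence, as $r\to\infty$ and then $B\to\infty$, the quantities $\<g,\lambda\>/r$, $\|\lambda\|/\sqrt r$, $\<\lambda,\zeta\>/r$ and $\<\lambda,\one\>/r$ converge in $L^1$ to $a\psi_0(t)$, $\sqrt{a\psi(t)}$, $0$ and $a\psi_1(t)$. Choose $B$ and then $Q$ so that the total cost is at most $\delta$. Finally, $|\<z,x-x^\circ\>|\le K^2r^{1/4}\|z\|_\infty$ has expectation $o(1)$, and a minimum over a class is at least the minimum over $\mathcal G$.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $t\in\R$. Let $\mathcal K$ be compact and convex, and let $x:\mathcal K\to\R^r$ be linear, with $\|x\|\le1$ and $\|x\|_\infty\le r^{-1/4}$. There is $C_1=C_1(a,t)$ such that, uniformly in $\mathcal K$, $x$ and continuous convex $\Psi:\mathcal K\to\R$,
\[
\E\min_{\mathcal K}\Big\{\Psi+\frac1r\sum_{i\in\cN_j}(\<y_i,x\>+t)_-^2\Big\}\le\E\min_{\mathcal K}\Big\{\Psi+C_1\big(\sqrt{a\psi(t)}-\<z,x\>\big)_+\Big\}+o(1).
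\]
\end{lemma}
\begin{proof}
Cover the range of $x$ by $e^{O(r)}$ closed balls of radius $\eps$, and choose a minimizer of $\Psi$ in the preimage of each ball. Restrict the minimum on the left to these points, and apply Lemma \ref{lem:replace} with $x^*=0$. Since $\E\|G\|_\op^2\le Cr$, returning to all of $\mathcal K$ costs $O(\eps)$. As $\eps$ is arbitrary, the left side is at most $\E\min\{\Psi+D^2\}+o(1)$, where
\[
D=r^{-1/2}\|(Gx+t\one)_-\|=\max_{\lambda\ge0,\;\|\lambda\|\le1}-r^{-1/2}\<\lambda,Gx+t\one\>.
\]
The Gaussian tail of $\|G\|_\op$ gives $D^2\le C_1D$ on $\mathcal K$, up to an error of expectation $o(1)$. By the second part of (G), we may then replace $D$ by
\[
\max_{\lambda\ge0,\;\|\lambda\|\le1}\big\{r^{-1/2}\<\lambda,\|x\|g-t\one\>-\|\lambda\|\<z,x\>\big\}\le\Big(r^{-1/2}\big\|(\|x\|g-t\one)_+\big\|-\<z,x\>\Big)_+ .
\]
The function $\rho\mapsto r^{-1/2}\|(\rho g-t\one)_+\|$ is convex on $[0,1]$. Its values at the endpoints converge in $L^1$ to $\sqrt a\,t_-$ and $\sqrt{a\psi(t)}$. Since $t_-^2\le\psi(t)$, the claim follows.
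\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}

Put $t=s/\sigma$, $t'=-s/\sigma'$ and $\phi=\Phi(s)>1$. Define
\[
\kappa=a\psi_1(t)/\sigma,\qquad\rho=a\psi_0(t),\qquad\tau=\sqrt{a\psi(t)},
\]
and define $\kappa',\rho',\tau'$ in the same way from $b,\sigma',t'$. The derivative of $\Phi$ at $s$ is $2(\kappa'-\kappa)$. Hence, in both cases of the proposition,
\[
\theta=\kappa'/\kappa,\qquad\rho+\rho'=\phi+s(\kappa-\kappa')=\phi=\tau^2+\tau'^2.
\]
Write $\mathcal S=\sum_j(s_j+\theta s'_j)$ and $R=E+F^\sT$.

\medskip\noindent\emph{Step 1: a Gaussian inequality.} Fix $K$. Let $Z,Z'\in\R^{r\times r}$ have independent ${\sf N}(0,1/r)$ entries. Put $\Gamma=\tau Z-\tau'Z'^\sT$ and $M=\tau Z-(\rho/\phi)\Gamma$. Since $\rho+\rho'=\phi$,
\[
\tau\<Z,E\>+\tau'\<Z',F\>=\frac\rho\phi\<\Gamma,E\>-\frac{\rho'}\phi\<\Gamma^\sT,F\>+\<M,R\>.
\]
W.h.p., all rows and columns of $\Gamma$ have norm $\sqrt\phi+o(1)$, its entries are $o(r^{-1/4})$, and $\|M\|_\#^*\le L_1$ for a constant $L_1$. Let $E,F$ have columns of norm at most $K$. Then $|\<\Gamma_j,E_j\>|\le\sqrt\phi\|E_j^\circ\|+o(1)$, and (\ref{eq:sparse}) gives $\|E\|_\#\le\sum_j\|E_j^\circ\|+o(r)$. The same holds for $F$. With $c_1=(1-\phi^{-1/2})\min(\rho,\rho')>0$, we obtain
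\begin{align}
\sum_j\big(\rho\|E_j^\circ\|+\rho'\|F_j^\circ\|\big)+\tau\<Z,E\>+\tau'\<Z',F\>\ge c_1\big(\|E\|_\#+\|F\|_\#\big)-L_1\|R\|_\#-o(r).\label{eq:gauss}
\end{align}
The largest error is always at most $Cr(1+\|Z\|_\op+\|Z'\|_\op)$, so it is also $o(r)$ in expectation. The constants $c_1,L_1$ do not depend on $K$.

\medskip\noindent\emph{Step 2: bounded columns.} Fix $\delta>0$, and take $\ell,\ell'$ from Lemma \ref{lem:lower}. Let $\mathcal Q$ be the minimum, over all $(E_j,u_j),(F_j,u_j')\in\mathcal G$, $j\le r$, of
\begin{align*}
&\sum_j(\kappa\sigma u_j+\kappa'\sigma'u_j')-c_1\big(\|E\|_\#+\|F\|_\#\big)+L_1\|R\|_\#\\
&\qquad+\frac1r\sum_j\Big\{\sum_{i\in\cN_j}\ell(\<y_i,E_j\>+u_j)+\sum_{i\in\cN'_j}\ell'(\<y'_i,F_j\>+u'_j)\Big\}.
\end{align*}
Condition on $Y,Y'$ and on the sizes of the sets $\cN_j,\cN_j'$. Apply Lemma \ref{lem:lower} to these $2r$ independent sets in turn. Each time, $\Psi$ is the sum of all the other terms, minimized over all the other variables. At the end the terms in $u_j,u_j'$ cancel, and (\ref{eq:gauss}) gives $\E\mathcal Q\ge-2\delta r-o(r)$. Resampling one set changes $\mathcal Q$ by $O(1)$, so its variance is $O(r)$. Hence $\mathcal Q\ge-3\delta r$ w.h.p.

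Take an admissible pair, put $u_j=s_j/\sigma$ and $u_j'=s_j'/\sigma'$, and suppose that these numbers and all column norms are at most $K$ in modulus. Round towards zero to points of $\mathcal G$. By Lemma \ref{lem:typical}(iii), the second line of the display is $o(r)$ before rounding, and rounding changes both lines by $O(\eps r)$. We can take $\delta$, and then $\eps$, arbitrarily small. Therefore, for each fixed $K$, w.h.p.\ all admissible pairs with $\max_j(\tn{E_j}+\tn{F_j})\le K$ satisfy
\[
\kappa\,\mathcal S\ge c_1\big(\|E\|_\#+\|F\|_\#\big)-L_1\|R\|_\#-o(r).
\]
By Lemma \ref{lem:crude}, with probability at least $1-\gamma/2$, all admissible pairs satisfy
\begin{align}
\mathcal S\ge cT-L\big(\|E\|_\#+\|F\|_\#\big).\label{eq:crude2}
\end{align}
A convex combination of the last two inequalities gives, for pairs with columns bounded as above,
\begin{align}
\mathcal S\ge cT-L\|R\|_\#-o(r).\label{eq:light}
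\end{align}
We may use the same constants $c,L$ in (\ref{eq:crude2}) and (\ref{eq:light}). They do not depend on $K$.

\medskip\noindent\emph{Step 3: arbitrary columns.} By homogeneity, assume $T=r$. Let $P$ be the coordinate projection on the indices $j$ with $\tn{E_j}+\tn{F_j}>K$. There are at most $r/K$ of them. We have $EP=RP-(PF)^\sT$ and $FP=R^\sT P-(PE)^\sT$, so (\ref{eq:sparse}) gives
\[
\|EP\|_\#,\;\|FP\|_\#\le\|R\|_\#+K^{-1/4}r.
\]
Apply (\ref{eq:crude2}) to $(EP,FP)$ and (\ref{eq:light}) to $(E-EP,F-FP)$. Both pairs are admissible, and $\mathcal S$ and $T$ are additive over columns. Thus
\[
\mathcal S\ge cr-L\|R\|_\#-2L\big(\|EP\|_\#+\|FP\|_\#\big)-o(r)\ge\big(c-4LK^{-1/4}-o(1)\big)r-5L\|R\|_\#.
\]
Taking $K$ large completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:flex}}\label{app:flex}

Choose $\eps_0>0$ such that $t=(s-\eps_0)/\sigma$ and $t'=(-s-\eps_0)/\sigma'$ satisfy $\phi:=a\psi(t)+b\psi(t')<1$. Let $0<\eta<(1-\phi)/2$ be small. Throughout, $F=-E^\sT$. We first construct $E$ with zero diagonal and zero row and column sums, and vectors $\omega,\omega'\in\R^r_{\ge0}$, such that
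\begin{align}
\<w_i,E_j\>+\sigma t+\omega_j\ge0\quad(i\in\cN_j),\qquad\<v_i,F_j\>+\sigma't'+\omega'_j\ge0\quad(i\in\cN_j'),\label{eq:goal}
\end{align}
with $\|E\|_F\le2\sqrt r$ and $\|\omega\|,\|\omega'\|\le C\sqrt{\eta r}$, where $C$ does not depend on $\eta$. We start from an approximate solution that uses only the first $(1-\eta)r$ indices. The remaining indices, which carry fresh randomness, are then used to remove the violations.

\medskip\noindent\emph{Step 1: an approximate solution.} Let $J_0=\{1,\dots,\lfloor(1-\eta)r\rfloor\}$. Let $\mathcal K$ be the convex set of matrices supported on $J_0\times J_0$, with zero diagonal, zero row and column sums, entries at most $r^{-1/4}$ in modulus, and rows and columns of norm at most one. Put $\tau=\sqrt{a\psi(t)}$ and $\tau'=\sqrt{b\psi(t')}$. Applying Lemma \ref{lem:upper} to the sets $\cN_j,\cN_j'$, $j\in J_0$, in turn, we get
\begin{align*}
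&\E\min_{E\in\mathcal K}\frac1r\sum_{j\in J_0}\Big\{\sum_{i\in\cN_j}(\<y_i,E_j\>+t)_-^2+\sum_{i\in\cN'_j}(\<y'_i,F_j\>+t')_-^2\Big\}\\
&\qquad\le C\,\E\min_{E\in\mathcal K}\sum_{j\in J_0}\Big\{(\tau-\<Z_j,E_j\>)_++(\tau'-\<Z_j',F_j\>)_+\Big\}+o(r),
\end{align*}
where $Z,Z'$ have independent ${\sf N}(0,1/r)$ entries. Consider the $J_0\times J_0$ block of $(\tau Z-\tau'Z'^\sT)/(1-\eta)$. Remove its diagonal, and make its row and column sums zero by subtracting from each off-diagonal entry a row constant and a column constant, both $O(\sqrt{\log r}/r)$. W.h.p.\ the rows and columns of the resulting $E$ have squared norm $\phi/(1-\eta)+o(1)<1$, so $E\in\mathcal K$. Also $\<Z_j,E_j\>=\tau+o(1)$ and $\<Z'_j,F_j\>=\tau'+o(1)$ uniformly in $j$. The last minimum is always $O(r)$, since $0\in\mathcal K$, so the right side is $o(r)$.

By Markov's inequality and Lemma \ref{lem:typical}(iii), there is a deterministic $\eps_r\to0$ such that w.h.p.
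\begin{align}
\min_{E\in\mathcal K}\sum_{j\in J_0}\Big\{\sum_{i\in\cN_j}(\<w_i,E_j\>+\sigma t)_-^2+\sum_{i\in\cN'_j}(\<v_i,F_j\>+\sigma't')_-^2\Big\}\le\eps_r^2r^2.\label{eq:approx}
\end{align}
We start from the minimizer of least norm, and $\omega=\omega'=0$. This depends only on the columns of $W,V$ in $J_0$.

\medskip\noindent\emph{Step 2: removing the violations.} For $k=1,\dots,k_*=\lceil\log_2r\rceil$, form $J_k$ by adding $m_k=\lfloor\eta r/(2k^2)\rfloor$ new indices to $J_{k-1}$. Let $\mathcal F_k$ be generated by the columns of $W,V$ in $J_k$. After round $k$, the matrix $E$ will be supported on $J_k\times J_k$, and $E,\omega,\omega'$ will be $\mathcal F_k$-measurable. Define the violations $D\in\R^{n\times J_k}$ by
\[
D_{ij}=\xi_{ij}\big(\<w_i,E_j\>+\sigma t+\omega_j\big)_-.
\]
Define $D'$ similarly, and put $\mathcal E_k=\|D\|_F^2+\|D'\|_F^2$. Let $\mathcal A_k\in\mathcal F_k$ be the event that (\ref{eq:approx}) holds, and that the columns of $W,V$ in $J_k$ satisfy the bounds on numbers of zeros in Lemma \ref{lem:typical}(i), as well as (iv) for $\hat W,\hat V$. These events decrease, and $\P(\mathcal A_{k_*})\to1$.

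We describe round $k$. Write $J=J_{k-1}$, $I=J_k\setminus J$, $m=m_k$ and $K=C_2\sqrt{r/m}$, with $C_2$ a large constant. Let $\Pi_I,\Pi_J$ be the orthogonal projections on the vectors of zero sum in $\R^I,\R^J$, and let $\bar\sigma^2$ be the variance of $W_{11}$. Set
\[
\bar D=D\Pi_J,\qquad E_{I,J}=\frac1{\bar\sigma^2m}\,\Pi_I\hat W_{\cdot,I}^\sT\bar D.
\]
Define $F_{I,J}$ in the same way from $V$ and $D'$. This fixes $E_{J,I}=-F_{I,J}^\sT$, and we set $E_{I,I}=0$. All row and column sums remain zero, so $\<w_i,E_j\>=\<\hat w_i,E_j\>$. Expectations below are conditional on $\mathcal F_{k-1}$, on the event $\mathcal A_{k-1}$. A second moment computation gives
\begin{align}
\E\big(\|E_{I,J}\|_F^2+\|E_{J,I}\|_F^2\big)\le C\mathcal E_{k-1}/m.\label{eq:incr}
\end{align}

\emph{Old columns.} For $j\in J$ and $i\in\cN_j$, the value $\<w_i,E_j\>$ increases by $q_i\bar D_{ij}+N_{ij}$, where
\[
q_i=\frac{\|\Pi_I\hat w_{i,I}\|^2}{\bar\sigma^2m},\qquad N_{ij}=\frac1{\bar\sigma^2m}\Big\langle\hat w_{i,I},\,\Pi_I\sum_{i'\ne i}\bar D_{i'j}\hat w_{i',I}\Big\rangle.
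\]
By independence, $\E(q_i-1)^2\le C/m$ and $\E N_{ij}^4\le C\|\bar D_j\|^4/m^2$. Each row of $D$ has at most $Cr/\log^5r$ non-zero entries, so $\|\bar D-D\|_F^2=\|D\one\|^2/|J|\le C\|D\|_F^2/\log^5r$. Increase $\omega_j$ by $K\|\bar D_j\|/\sqrt m$. The new violation at $(i,j)$ is at most
\[
|q_i\bar D_{ij}-D_{ij}|+\big(|N_{ij}|-K\|\bar D_j\|/\sqrt m\big)_+.
\]
Since $(|N|-u)_+^2\le N^4/u^2$, the expected sum of squares of these violations is at most
\[
C\Big(\frac1m+\frac1{\log^5r}+\frac r{mK^2}\Big)\mathcal E_{k-1}.
\]

\emph{New columns.} For $j\in I$, put $\omega_j=|\sigma t|+K\|E_j\|$. The vector $E_j$ is supported on $J$, and depends only on $\mathcal F_{k-1}$ and the new columns of $V$. It is therefore independent of $\cN_j$. By Lemma \ref{lem:typical}(iv) and (\ref{eq:incr}), the expected sum of squared violations in the new columns is at most
\[
p\,\E\sum_{j\in I}\sum_{i\le n}\big(|\<\hat w_i,E_j\>|-K\|E_j\|\big)_+^2\le C\frac rm\Big(\frac1{K^2}+\frac1{\log^3r}\Big)\mathcal E_{k-1}.
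\]

We treat $V$ and $\omega'$ in the same way. Since $r/m\le C\eta^{-1}\log^2r$, for $C_2$ large and then $r$ large we get $\E[\mathcal E_k|\mathcal F_{k-1}]\le\mathcal E_{k-1}/4$ on $\mathcal A_{k-1}$. Hence $\E[\mathcal E_k;\mathcal A_k]\le4^{-k}\eps_r^2r^2$.

Apart from the terms $|\sigma t|$ and $|\sigma't'|$, the increments of $\omega$, $\omega'$ and $E$ in round $k$ thus have expected Euclidean norm at most
\[
CKm^{-1/2}2^{-k}\eps_rr\le C\eta^{-1}k^22^{-k}\eps_r\sqrt r
\]
on $\mathcal A_{k-1}$. Their total is $o(\sqrt r)$ w.h.p. Also $\mathcal E_{k_*}\le1$ w.h.p., and we remove the remaining violations by adding $\|D_j\|$ to $\omega_j$ and $\|D_j'\|$ to $\omega_j'$. For $j\notin J_{k_*}$, put $\omega_j=|\sigma t|$ and $\omega'_j=|\sigma't'|$. These constants occur in at most $\eta r+1$ coordinates altogether. This proves (\ref{eq:goal}) with the stated bounds.

\medskip\noindent\emph{Step 3: restoring the mean.} Define $E^*$ with zero diagonal and
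\[
E^*_{kj}=E_{kj}+(s+2\omega_j-2\omega'_k)/r\qquad(k\ne j).
\]
For $i\in\cN_j$, Eq.~(\ref{eq:goal}) and Lemma \ref{lem:typical}(i) give
\[
\<w_i,E_j^*\>\ge-(s-\eps_0)-\omega_j+(1+o(1))(s+2\omega_j)-2\|w_i\|\|\omega'\|/r\ge\eps_0-C\sqrt\eta-o(1).
\]
Similarly, with $F^*=-E^{*\sT}$ and $i\in\cN_j'$,
\[
\<v_i,F_j^*\>\ge s+\eps_0-\omega'_j+(1+o(1))(-s+2\omega'_j)-2\|v_i\|\|\omega\|/r\ge\eps_0-C\sqrt\eta-o(1).
\]
Since $E$ has zero row and column sums, the pair $(E^*,F^*)$ has $T\le Cr$ and $\<\one,E^*\one\>\le(s+C\sqrt\eta+o(1))r$. Taking $\eta$ small completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:NMF}}\label{app:global}

Since $W$ and $V$ have rank $r$, the non-negative factorizations of $X$ correspond to the pairs $(A,B)$ with
\[
WA\ge0,\qquad VB\ge0,\qquad AB^\sT=I.
\]

\noindent\emph{Part (b).} Take $E$ from Proposition \ref{prop:flex}, with $s=s_*$, and let
\begin{align}
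A=I+\eps\big(E-\diag(E\one)\big),\qquad B=A^{-\sT}=I-\eps\big(E^\sT-\diag(E\one)\big)+O(\eps^2).\label{eq:path}
\end{align}
For small $\eps>0$, the positive entries of $W,V$ remain positive in $WA,VB$. The zero entries become positive, because the admissibility inequalities are strict.

\medskip\noindent\emph{Part (a).} Let Assumption \ref{ass:spread} hold. Fix $\gamma>0$, and take $c,L$ from Proposition \ref{prop:rigid}. We will choose $\eta$ small, and then $\eps\ll\eta$. We work on the event of Lemma \ref{lem:cone} for both $W$ and $V$.

Rescale the columns so that $\<\one,B_j\>=1$, and put $S_j=\<\one,A_j\>>0$. Then
\begin{align}
\sum_j(S_j-1)=\one^\sT AB^\sT\one-r=0.\label{eq:trace}
\end{align}
By Lemma \ref{lem:cone}, $A_j/S_j$ and $B_j$ are within $\eps$ of vectors $u,u'$ of $\ell_1$ norm at most one, whose negative parts have $\ell_1$ norm at most $1/\mu$ and $1/\mu'$.

Call $j$ \emph{good} if $S_j\le1+\eta$, and \emph{bad} otherwise. If $j$ is good, then $\<A_j,B_j\>=1$ gives $\<u,u'\>\ge1-2\eta$. Hence each of $u,u'$ has a coordinate of modulus at least $1-2\eta$. For small $\eta$ it is positive, and it is the same coordinate $k$ for both. So $A_j/S_j$ and $B_j$ are within $5\eta$ of $e_k$. Distinct good indices give distinct $k$, since $\<A_j,B_{j'}\>=0$ for $j\ne j'$. After permuting the columns of $A$ and $B$, we may assume that $k=j$.

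For good $j$, write $A_j$ and $B_j$ as positive multiples of $e_j+E_j$ and $e_j+F_j$, with $E_{jj}=F_{jj}=0$. For bad $j$, set $E_j=F_j=0$. Then $(E,F)$ is admissible, and $T_j:=\tn{E_j}+\tn{F_j}\le C\eta$. Put $S_{\rm bad}=\sum_{j\,{\rm bad}}S_j$.

For good $j$ we have
\[
A_jB_j^\sT=\frac{(e_j+E_j)(e_j+F_j)^\sT}{1+\<E_j,F_j\>}.
\]
Therefore $\|A_jB_j^\sT-e_je_j^\sT-E_je_j^\sT-e_jF_j^\sT\|_\#\le C\eta T_j$, and summing all entries gives
\begin{align}
|S_j-1-s_j-s_j'|\le C\eta T_j.\label{eq:good}
\end{align}
For bad $j$ and large $r$, Eq.~(\ref{eq:rankone}) gives
\[
\|A_jB_j^\sT-e_je_j^\sT\|_\#\le S_j(r^{-1/4}+3\eps)+r^{-1/4}\le4\eps S_j.
\]
Since $\sum_j(A_jB_j^\sT-e_je_j^\sT)=0$, it follows that $\|E+F^\sT\|_\#\le C\eta T+4\eps S_{\rm bad}$. For small $\eta$, Proposition \ref{prop:rigid} now yields
\begin{align}
\sum_j(s_j+\theta s_j')\ge\frac c2\,T-4L\eps S_{\rm bad}.\label{eq:key}
\end{align}
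Up to this point the argument is valid in both cases of that proposition.

Now take $s=s_*$, so that $\theta=1$. For bad $j$ we have $S_j-1\ge\eta S_j/2$. Combining (\ref{eq:trace}), (\ref{eq:good}) and (\ref{eq:key}),
\[
0\ge\Big(\frac c2-C\eta\Big)T+\Big(\frac\eta2-4L\eps\Big)S_{\rm bad}.
\]
Both coefficients are positive by the choice of $\eta$ and $\eps$. Hence there are no bad indices and $E=F=0$, which means that $A$ is diagonal. Since $\gamma$ is arbitrary, uniqueness holds w.h.p.

If $A$ is close enough to the identity, then every $j$ is good and $T_j\le\eta$, without any appeal to Lemma \ref{lem:cone}. The same argument thus gives local uniqueness under Assumption \ref{ass:model} alone.\qed

\section{Proof of Theorem \ref{thm:arch}}\label{app:arch}

A matrix $H$ is feasible in (\ref{eq:arch}) exactly when $H=B^\sT H_0$ for a pair $(A,B)$ as in Appendix \ref{app:global} with $A\one=\one$. The last condition is equivalent to $\<\one,B_j\>=1$ for all $j$. Put $\Sigma=\hat V^\sT\hat V/(d\sigma'^2)$. Since $V$ and $\hat V$ agree on vectors of zero sum,
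\[
\cD(H;X)=d\sigma'^2\sum_jf(B_j),\qquad f(x)=\min_{\pi\in\conv(W_0)}\<x-\pi,\Sigma(x-\pi)\>.
\]
The function $f$ is convex and differentiable, with gradient $2\Sigma(x-\pi)$ at the optimal $\pi$. By Lemma \ref{lem:typical}, $\|\Sigma-I\|_\op=o(1)$ and $\|\pi\|\le C/\sqrt r$. Hence
\begin{align}
\max_j\|\nabla f(e_j)-2e_j\|=o(1),\qquad\sup_{\|x\|\le2}\big|f(x)-\|x\|^2\big|=o(1).\label{eq:f}
\end{align}

\noindent\emph{Part (b).} Choose $s<0$ with $\Phi(s)<1$, and apply Proposition \ref{prop:flex} with $\delta=|s|/2$. The path (\ref{eq:path}) is feasible for small $\eps\ge0$. By (\ref{eq:f}) and $T\le Cr$, the derivative of $\sum_jf(B_j)$ at $\eps=0$ equals $2\<\one,E\one\>+o(r)\le sr+o(r)<0$.

\medskip\noindent\emph{Part (a).} If $\Pn>1$, then by Theorem \ref{thm:NMF} the only feasible points are the row permutations of $H_0$, and there is nothing to prove. Otherwise $s_*>0$ and $\Phi(0)>1$. Proposition \ref{prop:rigid} then applies with $s=0$ and $\theta<1$.

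Take a feasible $H$, and use the notation of Appendix \ref{app:global}. For good $j$ we have $B_j=(e_j+F_j)/(1+s_j')$. Convexity and (\ref{eq:f}) give
\[
f(B_j)-f(e_j)\ge2\Big(\frac1{1+s_j'}-1\Big)-o(1)T_j\ge-2s_j'-o(1)T_j.
\]
For bad $j$, the relation $\<A_j,B_j\>=1$ gives $\|B_j\|\ge1/((1+\eps)S_j)$. Also $\|B_j\|\le1+\eps$. Hence
\[
f(B_j)-f(e_j)\ge S_j^{-2}-1-3\eps\ge-2(S_j-1)-3\eps.
\]
Let $\lambda=2/(1-\theta)$, so that $\lambda-2=\lambda\theta>0$. Sum these bounds and add $\lambda$ times the identity (\ref{eq:trace}). By (\ref{eq:good}) and (\ref{eq:key}), for $\eta$ small and then $\eps$ small,
\[
\sum_j\big(f(B_j)-f(e_j)\big)\ge\lambda\sum_j(s_j+\theta s_j')-C\eta T+\Big(\frac{\lambda\theta\eta}2-3\eps\Big)S_{\rm bad}\ge c\,(T+S_{\rm bad}).
\]
Moreover, $\|H-H_0\|_F\le C\sqrt d\,\sum_j\|B_j-e_j\|\le C\sqrt d\,(T+S_{\rm bad})$. Thus
\[
\cD(H;X)-\cD(H_0;X)\ge c\sqrt d\,\|H-H_0\|_F.
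\]
By (\ref{eq:f}), $\cD(H;X)^{1/2}+\cD(H_0;X)^{1/2}\le C\sqrt{rd}$. Divide by this sum, and use $\cD(H;H_0),\cD(H_0;H)\le\|H-H_0\|_F^2$. This gives (\ref{eq:alpha}) with $\alpha=c/\sqrt r$.\qed

\section{Proof of Theorem \ref{thm:algo}}\label{app:algo}

Write $H^{(k)}=(B^{(k)})^\sT H_0$. By construction the columns of $B^{(k)}$ sum to one. We show that $\|B^{(k)}-I\|_F\le\eps_k$ for all $k$, after a permutation.

\medskip\noindent\emph{Initialization.} The columns of $X$ are $W_0v_i$, with $v_i$ independent. Let $\bar v$ and $\hat\Sigma$ be the empirical mean and covariance of the $v_i$. The whitened vectors are $O\hat\Sigma^{-1/2}(v_i-\bar v)$, for an orthogonal matrix $O$. By Chebyshev's inequality, w.h.p.\ $\hat\Sigma$ is within $r^C/\sqrt d$ of ${\rm Var}(V_{11})I$, and the empirical third moment is within $r^C/\sqrt d$ of $\kappa_3\sum_j(Oe_j)^{\otimes3}$ in Frobenius norm. Here $C$ is absolute, and the skewness $\kappa_3$ of $V_{11}$ is bounded away from zero.

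By \cite[Theorem 5.1]{AGHKT}, if this perturbation has norm $\delta\le c|\kappa_3|/r$, the tensor power method returns in polynomial time, w.h.p., the vectors $\pm Oe_j$ up to permutation and error $8\delta/|\kappa_3|$. An output $\hat o_j$ corresponds to the combination $V\hat\Sigma^{-1/2}O^\sT\hat o_j$ of the rows of $X$. The rescaling fixes its sign and scale. Hence $\|B^{(0)}-I\|_F\le r^{-3}$ if $C_*$ is large enough.

\medskip\noindent\emph{Iteration.} Let $\eps=\eps_k$ and suppose that $\|B^{(k)}-I\|_F\le\eps$. The rows of $W^{(k)}=W_0(B^{(k)})^{-\sT}$ have norm at most $1/(1-\eps)$. So whenever $\|\Delta\|_F\le2\eps$, the entries of $W^{(k)}(I+\Delta)^{-1}$ and $W^{(k)}(I-\Delta)$ differ by at most $5\eps^2$. In particular, the choice $I+\Delta=(B^{(k)})^{-\sT}$, which gives $H_0$, is feasible in (\ref{eq:SCP}). The next iterate $B=B^{(k+1)}$ therefore satisfies
\[
\|B-I\|_F\le4\eps,\qquad VB\ge0,\qquad W_0B^{-\sT}\ge-15\eps^2,\qquad\sum_jf(B_j)\le\sum_jf(e_j).
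\]
Let $F$ be the off-diagonal part of $B$, so that $B_{jj}=1-s_j'$. It is admissible for $V$. Since $B^{-\sT}=I-(B-I)^\sT+O(\eps^2)$ and the rows of $W_0$ sum to one, $E=-F^\sT+C\eps^2(\one\one^\sT-I)$ is admissible for $W$.

As in Appendix \ref{app:arch}, the condition $\Pa>1$ implies that Proposition \ref{prop:rigid} applies with some $\theta\in(0,1]$. It gives
\[
c\sum_j\tn{F_j}\le-(1-\theta)\sum_js_j'+Cr^2\eps^2.
\]
On the other hand, by convexity and (\ref{eq:f}),
\[
0\ge\sum_j\big(f(B_j)-f(e_j)\big)\ge-2\sum_js_j'-o(1)\sum_j\tn{F_j}.
\]
Hence $\|B-I\|_F\le\sum_j\tn{F_j}\le Cr^2\eps^2\le\eps/2$ for large $r$, because $\eps\le r^{-3}$. The algorithm does not depend on the parameter $\gamma$ of Proposition \ref{prop:rigid}, so this holds w.h.p.

Finally, suppose that the objective and the inequality constraints in (\ref{eq:SCP}) are met only up to an error $\eps_k^2$. The same bounds hold with different constants, after adding $C\eps^2(\one\one^\sT-I)$ to $F$ as well. The ellipsoid method reaches this accuracy in time polynomial in $n$, $d$ and $k$.\qed

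\end{document}
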